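# The Price of Lossless Zipping: Merging $k$ Deep Networks Takes $n\sqrt{ks}$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Zipping combines networks trained on different tasks by letting their features share neurons. Existing theory makes this lossless only for networks with one hidden layer and many redundant neurons. We determine the cost of lossless merging for deep networks with **no redundancy at all**. Suppose that $k$ ReLU models of width $n$ are merged and that each input involves at most $s$ of their tasks. We construct, without data or training, one network of width $(n\sqrt{ks}+k)\,k^{o(1)}$ that reproduces the ensemble exactly on every such input, whatever the depth of the models. We then prove that $\Omega(n\sqrt{ks}+k)$ neurons are necessary, already at constant depth when $k$ is polynomial in $n$. The lower bound holds for every feedforward ReLU architecture and every way of choosing its weights. It shows that interference between tasks costs a factor $\sqrt s$ that parameter counting cannot detect. This factor nearly disappears when tasks occur in fixed bundles and $s\le\sqrt k$.

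## 1 Introduction

Trained networks are available for many tasks, and it is natural to want one network that performs all of them. An ensemble of $k$ models of width $n$ does this at width $kn$. ZipIt! (Stoica et al., 2024) tries to do it at width $n$, by merging features within and across the models. Its experiments show that extra width helps, and that accuracy falls as more layers or more models are merged. Its theorem guarantees zero error for networks with one hidden layer in which half of the neurons are redundant.

This leaves the basic question open: *how large must a merged network be to lose nothing, when the models are deep and share no features?*

Different tasks offer a resource other than redundancy. Most of them are irrelevant to any given input, so their neurons are idle. We measure this by the number $s$ of tasks that can be present at once, and answer the question in two steps.

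First, we assign the tasks to the edges of a graph and let all tasks at a vertex share the same neurons. The resulting zip is exact at every depth. With a scheduling argument, it handles all inputs with at most $s$ tasks at width about $n\sqrt{ks}$.

Second, we prove that no method does substantially better. The bound covers permutations, zips, partial zips and full retraining, and it holds for randomly initialized models as well as for an explicit family. The optimal size is thus the **geometric mean** of the ensemble's width $kn$ and the width $sn$ in use on one input.

## 2 Related Work

**Merging Differently Initialized Models.** Entezari et al. (2022) and Ainsworth et al. (2023) merge by permuting and averaging. Ferbach et al. (2024) bound the width this needs for deep random networks. Stoica et al. (2024) add merges within each model. Cao et al. (2026) bound the hidden-state distortion of merging models finetuned from one base. None of these works gives the optimal size over all merged networks.

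**Computation in Superposition.** Cheung et al. (2019) store several models in one set of weights, and Elhage et al. (2022) propose that networks simulate larger, sparsely active ones. Hänni et al. (2024) emulate sparse Boolean circuits. Bushnaq and Mendel (2024) and Linsefors and Bushnaq (2025) study the problem closest to ours: they embed many small networks in a large one at random, and accept interference noise. A capacity quadratic in the width already appears in this line of work.

Adler and Shavit (2024) prove square-root lower bounds for Boolean features by counting parameter bits, and nearly match them when few features are active. Their bounds tolerate errors, whereas ours concern exact computation. Shi et al. (2026) survey the area. To our knowledge, no earlier lower bound for unrestricted networks multiplies the number of stored models by the number of active ones.

**Borrowed Techniques.** Two-part addressing and lower bounds by algebraic independence are classical (e.g., Paterson and Stockmeyer, 1973). Induced matchings were used to avoid interference on shared channels by Birk et al. (1993) and Alon et al. (2013). Our schedule is a continuous form of nonadaptive conflict resolution (Komlós and Greenberg, 1985). The lower bound adapts the sparse-basis idea of Golovnev et al. (2018) and the dimension measure of Shoup and Smolensky (1997).

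## 3 Background and Motivation

Let $\sigma$ be the ReLU. For $t\in[k]$, with $k\ge2$, model $t$ is

$$f_t(u_t)=v_t^\top\sigma\big(W_L^t\cdots\sigma(W_1^t u_t)\big),\qquad u_t\in\mathbb R^n_{\ge0},\quad W_l^t\in\mathbb R^{n\times n}.$$

Inputs are nonnegative, like pixels or ReLU features. Biases can be included through an extra coordinate that equals 1 when the task is present and is carried through the layers.

A merged network $F$ receives $u=(u_1,\dots,u_k)$ and has $k$ outputs. Task $t$ is *present* if $u_t\ne0$. We call $F$ **lossless on** $S\subseteq[k]$ if

$$F_t(u)=f_t(u_t)\quad\text{for all }t\in[k]\text{ and all }u\text{ whose present tasks lie in }S.$$

Our constructions are ordinary layered networks. Our lower bounds allow any feedforward ReLU network, with biases, skip connections, affine outputs and arbitrary real weights. They count its hidden neurons, denoted $N$. Inequalities, minima and sums involving a vector and a scalar are entrywise.

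**Problems with Counting.** The models contain $kLn^2$ weights, and the hidden neurons of $F$ are joined by at most $N^2$. This suggests a bound of order $n\sqrt k$, but the argument has two defects. It ignores $s$. It also ignores the $knN$ input weights of $F$, which outnumber the models' weights as soon as $N>Ln$. We will need a different argument on both counts.

## 4 Zipping Along a Graph

**How can unrelated features share neurons?** Divide each merged layer into $V$ *slots* of $n$ neurons. Give each task a distinct *address* $(a_t,b_t)\in[V]^2$. At layer $l$, task $t$ uses slot $\pi_l(t)$, which is $a_t$ for odd $l$ and $b_t$ for even $l$. Many tasks share each slot, but no two share the block of weights between consecutive slots.

**What about the other slots?** A task's signal also reaches slots where it does not belong, and we silence these with a negative input. This works if no present task needs a silenced slot. We therefore call $S$ *induced* if, for all distinct $t,t'\in S$, the pair $(a_t,b_{t'})$ is not the address of any task. In particular, tasks in an induced set use different slots.

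### 4.1 The Guarded Zip

**Lemma 1.** *There is a network with $L+1$ hidden layers of width at most $Vn+3k$ with the following property. Its inputs are the vectors $h_0[x]=\sum_{t:b_t=x}u_t$ and numbers $m_t\ge\|u_t\|_\infty$. If $S=\{t:m_t>0\}$ is induced, it outputs $f_t(u_t)$ for every $t$.*

*Proof.* Let $\omega\ge1$ bound every $\|v_t\|_1$ and every $\ell_\infty$ operator norm of the $W_l^t$. Put $\Lambda=\omega^{L+1}$. Let $J_l(x)$ consist of the tasks $t$ with $\pi_l(t)\neq x$ for which some task goes from slot $\pi_{l-1}(t)$ to slot $x$ at layer $l$. Carry the $m_t$ forward, and set

$$h_l[x]=\sigma\Big(\sum_{t:\pi_l(t)=x}W_l^t\,h_{l-1}[\pi_{l-1}(t)]-\Lambda\sum_{t\in J_l(x)}m_t\Big).\tag{1}$$

We claim that $h_l[\pi_l(t)]$ is the layer-$l$ activation of model $t$ for each $t\in S$, and that all other slots are zero. This holds for $l=0$. Assume it for $l-1$. Since addresses are distinct, each $t\in S$ causes at most one nonzero term in the first sum.

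- Suppose $x=\pi_l(t_0)$ with $t_0\in S$. Since $S$ is induced, only $t_0$ causes a term, that term uses $W_l^{t_0}$, and $J_l(x)\cap S=\emptyset$. The slot is correct.
- Otherwise, every $t\in S$ that causes a term lies in $J_l(x)$. Its term is at most $\omega^lm_t\le\Lambda m_t$, so the slot is zero.

Finally, let $y_t=v_t^\top h_L[\pi_L(t)]$ and output

$$\sigma(y_t+\Lambda m_t)-\sigma(y_t-\Lambda m_t)-\Lambda m_t.\tag{2}$$

This equals $y_t$ for $t\in S$ and zero otherwise. ∎

The first sum in Eq. 1 has the form $\sum_tM_l^tW_l^tU_{l-1}^t$ of the ZipIt! operation, with 0/1 merge and unmerge matrices. If we take $m_t=\|u_t\|_1$, all inputs of the lemma are linear in $u$ and need no extra layer.

### 4.2 Extensions

**Families.** Split the tasks into $G$ families of sizes $k_i$. Give family $i$ its own $\lceil\sqrt{k_i}\rceil$ slots, and choose both parts of its addresses among them. Every set with at most one task per family is then induced. By Cauchy–Schwarz,

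$$V=\sum_i\lceil\sqrt{k_i}\rceil\le G+\sqrt{kG}.\tag{3}$$

**Arbitrary Sets of Tasks.** When any $s$ tasks may occur together, we use several partitions into families. A ReLU network is continuous, so it cannot test exactly whether a faint task is present. Appendix A resolves collisions without such a test.

## 5 Results

Throughout, $1\le s\le k$, and $o(1)$ refers to $k\to\infty$, uniformly in all other parameters.

### 5.1 Lossless Merges

**Theorem 1.** *For any $k$ models of width $n$ and any depth $L$, the following merged networks can be built from the weights alone.*

*(a) **Families.** Suppose the tasks form $s$ families of size $k/s$. A network with $L+1$ hidden layers and width at most $ns\lceil\sqrt{k/s}\rceil+3k$ is lossless on every set with at most one task per family.*

*(b) **Any given set.** For $0<\delta<1$, a random network with $L+O(\log\log(4s/\delta))$ hidden layers and width $O\big((n\sqrt{ks}+k)\log(2s/\delta)\big)$ is lossless on each given set of $s$ tasks with probability at least $1-\delta$.*

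*(c) **All sets.** A network with $L+O(\log^5k)$ hidden layers and width $(n\sqrt{ks}+k)\,k^{o(1)}$ is lossless on every set of $s$ tasks.*

*(d) **Bundles.** Suppose the tasks form $k/s$ disjoint bundles of size $s$. A network with $L+1$ hidden layers and width $n(\sqrt k+s)^{1+o(1)}+3k$ is lossless on every bundle.*

### 5.2 Matching Lower Bounds

By a *random task set* we mean either a uniform $s$-subset of $[k]$, or one uniform task from each of $s$ equal families. The next theorem holds for both.

**Theorem 2.** *Let $25+8\log_nk\le L\le n/8$. There are $k$ models of width $n$ and depth $L$ such that any ReLU network that is lossless on a random task set with probability at least $1/2$ has*

$$N\ \ge\ \max\Big\{\frac{n\sqrt{ksL}}{120},\ \frac k2\Big\}.$$

**Theorem 3.** *Fix $L\ge5$. There is $c=c(L)>0$ such that the following holds for all large $n$ and all $k\le n^{(L-4)/2}$. Draw all weights of the $k$ models independently from $\mathcal N(0,2/n)$. With probability at least $1-e^{-ck}$, any ReLU network that is lossless on all sets of $s$ tasks has $N\ge c\,n\sqrt{ks}$.*

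**Implications.** Let $k$ be at most polynomial in $n$, and let $L$ be a sufficiently large constant. Then the worst-case number of neurons needed to merge losslessly on all inputs with at most $s$ tasks is

$$\big(n\sqrt{ks}+k\big)\,k^{o(1)}.$$

For families, the answer is $\Theta(n\sqrt{ks}+k)$.

## 6 Analysis

**Model Scale.** For $s=1$ and $k\ll n^2$, doubling the merged width quadruples the number of models that fit. Four models need width about $2n$, and a hundred need about $10n$. The saving is in neurons. A dense layer of width $n\sqrt{ks}$ has $s$ times as many weights as the corresponding layers of the ensemble.

**Depth.** If $L=1$ and $s=1$, the merged layer $\sigma(\sum_tW_1^tu_t)$ followed by Eq. 2 uses only $n+O(k)$ neurons. The term $n\sqrt{ks}$ is therefore a feature of deep models, which a theory of one hidden layer cannot reveal.

**Correlated Tasks.** Take $s=\sqrt k$ and $k\le n^2$. Families then need order $nk^{3/4}$ neurons, while bundles need only $nk^{1/2+o(1)}$. Both settings store and activate the same number of models. The extra cost comes from the freedom of tasks to occur in different combinations.

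**Limitations.** The lower bounds use exactness on inputs where one task is much fainter than the others, and they use separate input blocks for the tasks. We do not prove them for a fixed additive error. For growing depth, our bounds on the total number of neurons differ by a further factor of $\sqrt L$.

## 7 Conclusion

Deep networks with no shared features can be merged exactly and without training, provided that few of their tasks occur together. At fixed depth the price is $n\sqrt{ks}+k$ neurons, up to a factor $k^{o(1)}$. A guarded zip attains this size, and neither retraining nor a different ReLU architecture can improve on it by more than that factor.

## A Theorem 1 Proof

A minimum or maximum of two numbers takes one layer and $O(1)$ neurons, as does carrying a number forward. Let $m_t=\|u_t\|_1$.

### A.1 Families, Random Partitions and Bundles

**Part (a)** is Lemma 1 with the addresses of Section 4.2.

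**Part (b).** Take $R=\lceil\log_2(s/\delta)\rceil$ independent partitions, each placing every task uniformly and independently in one of $2s$ families. Run their guarded zips $F^1,\dots,F^R$ in parallel. By Eq. 3, each has width $O(n\sqrt{ks}+k)$.

Let $c_t^\rho$ be the sum of $m_{t'}$ over the other members of $t$'s family in partition $\rho$. The function $F_t^\rho$ is Lipschitz, depends only on that family's inputs, and equals $f_t(u_t)$ when $c_t^\rho=0$. So there is a constant $\Lambda'$ with $|F_t^\rho(u)-f_t(u_t)|\le\Lambda'c_t^\rho$ for all $u$. Hence

$$\max_\rho\big(F_t^\rho(u)-\Lambda'c_t^\rho\big)=f_t(u_t)\quad\text{whenever some }c_t^\rho=0.$$

Each partition separates a given $t\in S$ from the rest of $S$ with probability at least $1/2$. With probability at least $1-s2^{-R}\ge1-\delta$, every $t\in S$ is separated at least once. Applying Eq. 2 to the maximum makes the outputs for $t\notin S$ zero.

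**Part (d).** We use the following consequence of the first construction of Alon et al. (2013). For every $\gamma>0$ and all large $V$, some graph on at most $V$ vertices has at least $V^{2-\gamma}$ edges, partitioned into induced matchings of size at least $V^{1-\gamma}$.

Fix $\gamma<1/4$ and take $V=\lceil(\sqrt k+s)^{1+2\gamma}\rceil$. For large $k$ there are at least $2k$ edges, and each matching has at least $s$. Cut the matchings into parts of size $s$, discarding at most half of the edges. Assign each bundle to one part, and orient the edges to obtain addresses. Every bundle is induced, so Lemma 1 applies. Since $\gamma$ can be arbitrarily small, the claim follows. ∎

### A.2 Scheduling and Routing

**Lemma 2.** *There are $R=O(\log^2k)$ maps $g_\rho:[k]\to[256s]$ with the following property. Let $\kappa\in\{1,2\}$, and let $\mu^1\in\mathbb R_{\ge0}^k$ have at most $s$ nonzero entries. Define*

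$$c_t^\rho=\sum_{t'\ne t:\ g_\rho(t')=g_\rho(t)}\mu_{t'}^\rho,\qquad \alpha_t^\rho=\sigma(\mu_t^\rho-c_t^\rho),\qquad \mu_t^{\rho+1}=\min(\mu_t^\rho,\kappa c_t^\rho).$$

*Then $\mu^{R+1}=0$. Each class of $g_\rho$ contains at most one $t$ with $\alpha_t^\rho>0$, called its winner.*

*Proof.* A winner holds more than half of its class's total, so it is unique. An index that is the only nonzero one in its class becomes zero, and zeros stay zero.

Fix a set of $j\le s$ indices and hash them uniformly, one at a time. Each lands in an occupied class with conditional probability at most $1/256$. If more than half fail to be alone, more than $j/4$ such landings occur. This has probability at most $2^j256^{-j/4}=2^{-j}$.

Take $\lceil\log_2k\rceil+2$ independent maps. Since $\sum_{j\ge1}k^j(4k)^{-j}<1$, we can fix them so that, for every set of at most $s$ indices, some map isolates at least half of the set. Isolation persists in subsets, so one pass through this list halves the support of $\mu$. Repeat the list $\lfloor\log_2s\rfloor+1$ times. ∎

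The next lemma sends vectors to destinations that depend on the input.

**Lemma 3.** *Let $G\ge256$ and $E\subseteq[G]^2$ with $|E|\le k$. There is a network of depth $O(\log^3G)$ and width $(Gn+k)\,e^{O(\sqrt{\log G}\log\log G)}$ with the following property. Its inputs are $P_1,\dots,P_G\in\mathbb R^n_{\ge0}$ and numbers $\gamma_{iv}\ge0$ for $(i,v)\in E$. Suppose that for each $i$ at most one $\gamma_{iv}$ is positive, and $P_i\le\sum_v\gamma_{iv}$. Then it outputs $\sum_{i:\gamma_{iv}>0}P_i$ for every $v\in[G]$.*

*Proof.* Put $\lambda=\lceil\sqrt{\log G}\rceil$ and $Q=\lceil G^{1/\lambda}\rceil$. Apply Lemma 2 with $(G,Q)$ in place of $(k,s)$, obtaining maps $g_1,\dots,g_{R'}$.

A *cell* holds a vector $P\ge0$ and a mass $\gamma_v\ge0$ for each destination $v$ that can reach it. We maintain that at most one mass is positive and that $P\le\sum_v\gamma_v$. Level-$j$ cells have indices

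$$(\rho_1,x_1,\dots,\rho_j,x_j;\ i_{j+1},\dots,i_\lambda)\in([R']\times[256Q])^j\times[Q]^{\lambda-j}.$$

Level 0 holds the inputs, padded with empty cells.

To form level $j$, group the $Q$ cells of level $j-1$ that differ only in $i_j$. Let $\mu_v^1$ be the group's total mass for $v$. At most $Q$ of these are positive, so Lemma 2 with $\kappa=1$ gives $\sum_\rho\alpha_v^\rho=\mu_v^1$. For each cell in the group, define

$$\Gamma_v^\rho=\min\Big(\gamma_v,\sum_{\rho'\le\rho}\alpha_v^{\rho'}\Big),\qquad \gamma_v^\rho=\Gamma_v^\rho-\Gamma_v^{\rho-1},$$

$$P^\rho=\min\Big(P,\sum_v\Gamma_v^\rho\Big)-\min\Big(P,\sum_v\Gamma_v^{\rho-1}\Big).$$

Then $\sum_\rho P^\rho=P$, $\ 0\le P^\rho\le\sum_v\gamma_v^\rho$, and $\gamma_v^\rho\le\alpha_v^\rho$.

Add $\min\big(P^\rho,\sum_{v:g_\rho(v)=x}\gamma_v^\rho\big)$, together with these masses $\gamma_v^\rho$, to the group's new cell with $(\rho_j,x_j)=(\rho,x)$. Only the winner of class $x$ can have positive mass there. So the invariant holds, and the total vector bound for each destination is unchanged. At level $\lambda$, add $\min(P,\gamma_v)$ from each cell to output $v$.

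Each level has at most $(256R')^\lambda Q^\lambda\le(512R')^\lambda G$ cells, and each cell needs $O(QR')$ vector operations. Each pair in $E$ reaches at most $(R')^\lambda$ cells per level, which bounds the number of masses. Each destination reaches at most $(R')^\lambda$ final cells. These counts give the stated width. The depth is $O(\lambda R')$. ∎

### A.3 All Sets of Tasks

We now prove part (c). Run Lemma 2 with $\mu_t^1=m_t$ and $\kappa=2$. The first layer stores the sums $\sum_{t:g_\rho(t)=x}u_t$ for all $\rho$ and $x$.

**Separating the inputs.** We split each $u_t$ into pieces $p_t^\rho\ge0$. Write $r_t^\rho=u_t-\sum_{\rho'<\rho}p_t^{\rho'}$. We maintain $0\le r_t^\rho\le\mu_t^\rho$. In round $\rho$, compute

$$Z^\rho[x]=\sum_{t:g_\rho(t)=x}r_t^\rho,\qquad P^\rho[x]=\sigma\Big(Z^\rho[x]-\sum_{t:g_\rho(t)=x}(\mu_t^\rho-\alpha_t^\rho)\Big).$$

Let $p_t^\rho=P^\rho[g_\rho(t)]$ if $t$ is a winner, and $p_t^\rho=0$ otherwise.

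A class with no winner has $P^\rho[x]=0$, and a non-winner has $\mu_t^{\rho+1}=\mu_t^\rho$. For a winner $t$, the subtracted sum is $2c_t^\rho$ and $r_t^\rho\le Z^\rho[x]\le r_t^\rho+c_t^\rho$. Therefore

$$r_t^\rho-2c_t^\rho\le p_t^\rho\le\min(r_t^\rho,\alpha_t^\rho).$$

This preserves the invariant. Since $\mu^{R+1}=0$, we get $u_t=\sum_\rho p_t^\rho$.

The network never stores one vector per task. It obtains $Z^\rho$ by subtracting the earlier pieces from the stored sums. For each $\rho'<\rho$, Lemma 3 with $G=256s$ routes the vectors $P^{\rho'}[i]$ to the classes of $g_\rho$, using

$$E=\{(g_{\rho'}(t),g_\rho(t)):t\in[k]\},\qquad \gamma_{iv}=\sum_{t:\ g_{\rho'}(t)=i,\ g_\rho(t)=v}\alpha_t^{\rho'}.$$

**Running the models.** Put

$$\beta_t^\rho=\min(m_t,2\alpha_t^\rho),\qquad \tilde u_t^\rho=\sum_{\rho'=1}^R\min(p_t^{\rho'},\beta_t^\rho).$$

Then $\tilde u_t^\rho\le R\beta_t^\rho$ and $0\le u_t-\tilde u_t^\rho\le R(m_t-\beta_t^\rho)$.

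Lemma 3 computes the sum of $\tilde u_t^\rho$ over each class of $g_\rho$. For this, replace $\alpha_t^{\rho'}$ by $\min(\alpha_t^{\rho'},\beta_t^\rho)$ in the masses, and cap each source vector at its total mass.

Use the classes of $g_\rho$ as families. Only a family's winner can have $\beta_t^\rho>0$. Thus the minimum of the class sum and $R\sum_{t:b_t=x}\beta_t^\rho$ is the input that Lemma 1 requires in slot $x$ of that family. With magnitudes $R\beta_t^\rho$, the lemma returns $f_t(\tilde u_t^\rho)$ for all $t$.

**Combining the rounds.** Output

$$F_t=\max_\rho\big[f_t(\tilde u_t^\rho)-R\Lambda(m_t-\beta_t^\rho)\big].$$

Since $f_t$ is $\Lambda$-Lipschitz in $\ell_\infty$, each term is at most $f_t(u_t)$, with equality if $\beta_t^\rho=m_t$. For an absent task, this holds in every round. For a present task, take the first $\rho$ with $\mu_t^{\rho+1}<m_t$. Then $\mu_t^\rho=m_t$ and $c_t^\rho<m_t/2$, so $\beta_t^\rho=m_t$.

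The construction uses $O(R^2)$ routing networks in $O(R)$ successive stages, and $R$ guarded zips in parallel. Lemma 3 and Eq. 3 give the stated width and depth. ∎

## B A Lower Bound for Lossless Merging

We first show that a small merged network must compute many of the models with a common core that has few parameters. We then show that this is impossible, for an explicit family and for random models.

### B.1 Background

We use two standard facts about a field $K\subseteq\mathbb R$ and finite sets $X,X_t\subset\mathbb R$. First, $X$ contains a transcendence basis of $K(X)$ over $K$, and distinct monomials in that basis are linearly independent over $K$. Second,

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\Big(\bigcup_tX_t\Big)\le\operatorname{trdeg}_{\mathbb Q}K+\sum_t\operatorname{trdeg}_KK(X_t).\tag{4}$$

For a model $f$, let $\dim_Kf$ be the dimension of the $K$-linear span of the real numbers $\{f(w):w\in\mathbb Q^n_{\ge0}\}$.

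### B.2 A Common Core with Few Parameters

**Proposition 4.** *Suppose a network with $N$ hidden neurons is lossless on a random task set with probability at least $1/2$. Then there are a field $K\subseteq\mathbb R$ and a set $T$ of at least $k/8$ tasks such that*

$$\operatorname{trdeg}_{\mathbb Q}K\le\frac{48N^2}{s},\qquad \dim_Kf_t\le(N^2+1)n\quad\text{for all }t\in T.$$

*Proof.* **Step 1: most tasks move few neurons off their kinks.** Let $z(u)\in\mathbb R^N$ be the preactivations, and let $I(u)=\{i:z_i(u)=0\}$. Write $z'(u;w)$ for the one-sided derivative in direction $w$. By piecewise linearity, for all small $\varepsilon>0$,

$$I(u+\varepsilon w)=\{i\in I(u):z_i'(u;w)=0\}.\tag{5}$$

Let $d(u,t)$ be the largest number of $i\in I(u)$ with $z_i'(u;w)\ne0$, over nonnegative $w$ supported in block $t$.

List the random task set in uniformly random order as $t_1,\dots,t_s$. Set $u^0=0$ and $u^j=u^{j-1}+\varepsilon_jw_j$, where $w_j$ attains $d(u^{j-1},t_j)$ and $\varepsilon_j$ is small enough for Eq. 5. Make these choices depend only on $t_1,\dots,t_j$. The sets $I(u^j)$ are nested, so

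$$\sum_jd(u^{j-1},t_j)\le N.$$

Choose $j$ uniformly from $1,\dots,\lceil s/2\rceil$, and put $d=8N/s$. By Markov's inequality, $d(u^{j-1},t_j)>d$ has probability at most $1/4$. With probability at least $1/4$, therefore, the network is lossless on the task set and $d(u^{j-1},t_j)\le d$.

Fix $j$ and $t_1,\dots,t_{j-1}$ so that this event has conditional probability at least $1/4$. Write $u^\circ=u^{j-1}$. Under either distribution, $t_j$ is conditionally uniform on at least $k/2$ tasks. We obtain a set $T$ of at least $k/8$ tasks such that, for $t\in T$,

$$d(u^\circ,t)\le d,\qquad F_t'(u^\circ;w)=f_t(w)\quad\text{for all nonnegative }w\text{ in block }t.$$

The last identity uses $u_t^\circ=0$ and the homogeneity of $f_t$.

**Step 2: eliminate the other neurons.** Neurons outside $I=I(u^\circ)$ act linearly near $u^\circ$, so we can eliminate them by substitution. For $w$ in block $t\in T$, let $\zeta_t(w)\in\mathbb R^I$ be the derivative of the remaining preactivations, and let $\eta_t(w)=\sigma(\zeta_t(w))$. In a topological order,

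$$\zeta_t(w)=A\,\eta_t(w)+B_tw,\qquad f_t(w)=c_t^\top\eta_t(w)+e_t^\top w,\tag{6}$$

where $A$ is strictly lower triangular and **does not depend on** $t$. Both $\zeta_t(w)$ and $\eta_t(w)$ have at most $d$ nonzero entries.

**Step 3: replace $A$ by a matrix with few parameters.** For $t\in T$ and $w,w'\ge0$, form

$$\Delta\eta=\eta_t(w)+\eta_t(w')-\eta_t(w+w'),$$

and define $\Delta\zeta$ in the same way. Each has at most $3d$ nonzero entries. The input weights cancel in Eq. 6, leaving $A\,\Delta\eta=\Delta\zeta$.

From all these vectors $\Delta\eta$, over all $t\in T$, choose a basis of their span. It has at most $N$ members. Let $K$ be the field generated by the entries of the chosen $\Delta\eta$ and of the corresponding $\Delta\zeta$. Then

$$\operatorname{trdeg}_{\mathbb Q}K\le6dN=48N^2/s.$$

Consider the conditions that $A'$ be strictly lower triangular and satisfy $A'\Delta\eta=\Delta\zeta$ on this basis. They form a linear system over $K$ with the real solution $A$. Hence they have a solution $A'$ with entries in $K$.

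Now $A-A'$ annihilates every $\Delta\eta$. So $w\mapsto(A-A')\eta_t(w)$ is additive and positively homogeneous on the orthant, and is therefore linear. Absorbing it into $B_t$ gives

$$\zeta_t(w)=A'\eta_t(w)+B_t'w.$$

**Step 4: bound the span.** For each $w$ there is a diagonal 0/1 matrix $D$ with $\eta_t(w)=D\zeta_t(w)$. Thus

$$f_t(w)=c_t^\top D(\mathrm{Id}-A'D)^{-1}B_t'w+e_t^\top w.$$

The inverse exists by triangularity and has entries in $K$. For rational $w$, it follows that $f_t(w)$ is a $K$-linear combination of the numbers $(c_t)_i(B_t')_{jl}$ and $(e_t)_l$. These do not depend on $w$, and there are at most $N^2n+n$ of them. ∎

### B.3 Theorem 2 Proof

**The models.** Let $\nu=\lfloor n/2\rfloor$ and $J=\lfloor L/2\rfloor$. The hypotheses give $n\ge200$. For each task choose matrices $\Theta^1,\dots,\Theta^J\in(1,2)^{\nu\times\nu}$, with all $kJ\nu^2$ entries algebraically independent over $\mathbb Q$.

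A model has a signal input $x$ and control inputs $\gamma,\alpha_1,\beta_1,\dots,\alpha_L,\beta_L$. Each layer carries the controls forward and has $\nu$ working neurons. This fits in width $n$ because $L\le n/8$. Working neuron $i$ of layer $l$ has preactivation

$$(\text{incoming signal})_i-(\alpha_l-\beta_li+\gamma i^2).$$

The incoming signal is $x$ in layer 1. In layer $2j$, it is $\Theta^j$ times the previous working activations. In the other layers, it is their sum. The output is the sum of the last working layer.

For any $i_1,\dots,i_L\in[\nu]$, use the integer input

$$x=1,\qquad\gamma=2^L,\qquad\beta_l=2^{L+1}i_l,\qquad\alpha_l=2^Li_l^2.$$

The subtracted term is $2^L(i-i_l)^2$, and every signal is below $2^L$. So $i_l$ is the only active working neuron of layer $l$, and the output is

$$\prod_{j=1}^J\Theta^j_{i_{2j},\,i_{2j-1}}.$$

Every product of one entry from each $\Theta^j$ is therefore a value of the model at a rational input.

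**The main bound.** We may assume $N\le kn^2$, since otherwise the bound holds. Take $K$ and $T$ from Proposition 4, so that $\dim_Kf_t<k^2n^6$ for $t\in T$.

Fix $t\in T$. Choose a transcendence basis over $K$ among its entries, with $\tau_j$ members in $\Theta^j$. Form products using a basis member from each matrix with $\tau_j>0$, and one fixed entry from each other matrix. These products are linearly independent over $K$, so

$$\prod_j\max(\tau_j,1)\le\dim_Kf_t.$$

If $\sum_j\tau_j>\frac34J\nu^2$, then at least $J/2$ of the $\tau_j$ exceed $\nu^2/2\ge n$. The product is then at least $n^{J/2}\ge k^2n^6$, a contradiction. Hence Eq. 4 gives

$$|T|J\nu^2\le\frac{48N^2}{s}+\frac34|T|J\nu^2.$$

Since $|T|\ge k/8$, we get $N^2\ge ksJ\nu^2/1536$. Finally, $J\ge0.48L$ and $\nu\ge0.49n$, so $N\ge n\sqrt{ksL}/120$.

**The bound $N\ge k/2$.** The first task $t_1$ is uniform on $[k]$, so $F$ is lossless on at least $k/2$ singletons. No $f_t$ is affine, because $\dim_{\mathbb Q}f_t\ge\nu^{2J}>n+1$. On inputs supported in one of these singletons, the corresponding outputs are thus linearly independent modulo affine functions of $u$. Modulo such functions, they lie in the span of the $N$ hidden activations. ∎

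**A Note on Real Weights.** The hard models can also be taken rational. By the Tarski–Seidenberg theorem, the choices of $\Theta$ that admit a smaller merge form a semialgebraic set. This set contains no algebraically independent point, so it has empty interior. The bound therefore holds on a dense open set of choices.

### B.4 Random Models Are Also Hard: Theorem 3 Proof

Call a path $(i_1,\dots,i_L)\in[n]^L$ *free* if there are $2^L$ nonempty open sets of positive inputs whose activation patterns agree off the path and take all possible values on it.

**Lemma 5.** *For fixed $L$ and large $n$, each path of a Gaussian model is free with probability at least some $p=p(L)>0$.*

*Proof.* Consider the inputs $h^0(y)=(2+y_1,\dots,2+y_L,1,0,\dots,0)$ for $y\in[-1,1]^L$. Let $h^j(y)$ be the activations of layer $j$, and put $y_0=1$. For $0\le l\le L$, choose $\varphi_l^0$ of norm at most $\sqrt5$ with $\langle\varphi_l^0,h^0(y)\rangle=y_l$. Set $\varphi_l^j=W_j\varphi_l^{j-1}$.

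For fixed $\varphi$ and $h$, the variable $\langle W\varphi,\sigma(Wh)\rangle$ has mean $\langle\varphi,h\rangle$ and variance $O(\|\varphi\|^2\|h\|^2/n)$. Also $\|W\|\le3$ with probability $1-o(1)$ as $n\to\infty$. Let $\mathcal G_j$ be the event that, for all $1\le i\le j$ and all $l$ and $y$,

$$\|W_i\|\le3,\qquad|\langle\varphi_l^i,h^i(y)\rangle-y_l|\le\tfrac12.$$

The functions here have Lipschitz constants depending only on $L$. Chebyshev's inequality on a fixed finite net gives $\Pr(\mathcal G_L)\to1$. On $\mathcal G_L$, no $h^j(y)$ is zero, by the case $l=0$.

Let $Z_l(y)=\sqrt{2/n}\,\langle g,h^{l-1}(y)\rangle$ be the preactivation of neuron $i_l$, with $g$ standard Gaussian. Condition on earlier layers satisfying $\mathcal G_{l-1}$. Write $g=\xi\varphi/\|\varphi\|+g^\perp$, where $\varphi=\varphi_l^{l-1}$.

The set of vectors $h^{l-1}(y)$ is a bounded Lipschitz image of the cube. Dudley's inequality therefore gives

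$$\mathbb E\sup_y|\langle g^\perp,h^{l-1}(y)\rangle|\le C(L).$$

With probability at least some $p_0(L)>0$, this supremum is at most $2C(L)$ and the independent variable $\xi$ exceeds $4C(L)\|\varphi\|$. Then $Z_l$ has the sign of $y_l$ on the faces $y_l=\pm1$.

With probability at least $p_0^L-o(1)$, this holds for all $l$, and $\mathcal G_L$ holds too. The straight homotopy from $Z=(Z_1,\dots,Z_L)$ to the identity then avoids zero on the boundary. So $Z$ has Brouwer degree one.

Almost surely on $\mathcal G_L$, any $r$ neurons have a common zero set of dimension at most $L-r$ in the cube. To see this, expose them in layer order. The current zero set is a finite union of polyhedra, on each of which the next neuron's input vector is affine and nonzero. Its independent Gaussian row almost surely does not annihilate that vector on a whole polyhedron.

Thus $Z$ has finitely many zeros, and no other preactivation vanishes at them. One zero has nonzero local degree, so $Z$ takes all $2^L$ strict sign patterns arbitrarily close to it. The other neurons keep their signs there. Strict patterns persist on open sets, and these meet the positive orthant. ∎

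**Proof of Theorem 3.** Put $q=p/2$, and call a model *good* if at least a fraction $q$ of its paths are free. By Lemma 5, each model is good with probability at least $q$. By a Chernoff bound, with probability at least $1-e^{-qk/8}$ there are $k'\ge qk/2$ good models. Almost surely, all weights are algebraically independent.

We may assume $N\le kn$. Apply Proposition 4 to the good models, with $s'=\min(s,k')$. For $t\in T$,

$$\dim_Kf_t\le2k^2n^3\le2n^{L-1}.\tag{7}$$

On an open region with activation matrices $D_l$, the gradient of a model is $v^\top D_LW_L\cdots D_1W_1$. Its entries are rational combinations of values at rational inputs. Take the alternating sum over the $2^L$ patterns of a free path. This shows that the span in Eq. 7 contains

$$v_{i_L}\prod_{l=1}^L(W_l)_{i_l,\,i_{l-1}}\qquad\text{for every }i_0\in[n].$$

Choose a transcendence basis over $K$ among the $Ln^2$ matrix entries of model $t$. Suppose it omits fewer than $qn^2/2$ of them. Each entry occurs in a fraction $n^{-2}$ of the tuples $(i_0,\dots,i_L)$. So at least a fraction $q/2$ of the tuples have a free path and use only basis entries.

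For some fixed $i_L$, these tuples give at least $qn^L/2$ distinct monomials, each multiplied by the same nonzero $v_{i_L}$. They are linearly independent over $K$, which contradicts Eq. 7 for large $n$.

Every $t\in T$ therefore has transcendence degree at most $Ln^2-qn^2/2$ over $K$. By Eq. 4,

$$\frac{48N^2}{s'}\ \ge\ \frac{k'}{8}\cdot\frac{qn^2}{2}.$$

Since $k's'\ge q^2ks/4$, we obtain $N\ge c(L)\,n\sqrt{ks}$. ∎
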